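# Minimax bounds for a common percentile of non-identical random variables without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_i=\theta+\sigma_iZ_i$, $1\le i\le n$, where the $Z_i$ are i.i.d. and at least $m$ of the unknown scales $\sigma_i$ are at most one. The sample median estimates $\theta$ with error $\sqrt n/m$, and for exactly normal noise it can be beaten by a power of $n$. We show that this gain is unstable. If the noise density has median zero and is normal up to a relative error $\eta$, measured with $k$ derivatives, then the minimax error is
$$\max\Big\{\big(n/m^4\big)^{1/2},\ \big(n/m^4\big)^{1/6},\ \min\big\{\eta,\ \sqrt n/m\big\}\Big\}$$
up to logarithms and a factor $n^{2/k}$. Once $m\gtrsim\eta^{-1}\sqrt n\log^{3/2}n$, the sample median is minimax up to a constant. Skewness alone does not cause this loss. The normal rate is attained, up to logarithms, for every known regular log-concave density and for an open dense set of known densities.

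## 1. Introduction

Measurements of one quantity often differ in precision. A standard model is the scale family
$$X_i=\theta+\sigma_iZ_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the $\sigma_i>0$ are unknown and the $Z_i$ are i.i.d. with a density $d$, called the *shape*. The number $p=\mathbb P(Z_i\le0)$ is known, so $\theta$ is a common percentile of the observations. For $p=1/2$ and scales that are not too dispersed, Xia [12] proved that the sample median has error $O_P(\sqrt n/\sum_i\sigma_i^{-1})$. Thus about $\sqrt n$ precise observations can rescue a sample whose other entries are arbitrarily noisy. Louati [8] obtained two-sided bounds for the median without a dispersion condition. These bounds raise the issue of whether another estimator can do better.

Following Liang and Yuan [7], call the scales *admissible* if at least $m$ of them are at most one. For a class $\mathcal D$ of shapes, let $R_{n,m}(\mathcal D)$ be the infimum of the $r>0$ for which some estimator satisfies
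$$\mathbb P(|\hat\theta-\theta|>r)\le\tfrac14$$
for all $\theta$, all $d\in\mathcal D$ and all admissible scales. The median gives the bound $\sqrt n/m$ when $m\gtrsim\sqrt n$. For the standard normal shape $\varphi$ and $m\gtrsim\log n$, the minimax error is
$$G_{n,m}=\max\big\{(n/m^4)^{1/2},\ (n/m^4)^{1/6}\big\}$$
up to logarithms. The lower bound is from [7] and the upper bound is due to Compton and Valiant [3]. See also [2], [4], [5], [6], [9]. All of these works assume symmetric noise, which the median does not need.

As an example, take $m=n^{3/4}$. The median has error $n^{-1/4}$, while $G_{n,m}=n^{-1/3}$. Suppose now that the noise is only very close to normal. All $n$ observations share one shape, so one might hope to learn the shape from the data and keep the faster rate.

*Question: how much must be known about the shape before the sample median can be improved?*

Let $\mathcal N_{k,\eta}$ consist of the densities $\varphi(1+h)$ with median zero, where $h$ is smooth and compactly supported, and $h$ and its first $k$ derivatives are bounded by $\eta$. Put
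$$\Omega=\max\big\{G_{n,m},\ \min\{\eta,\sqrt n/m\}\big\}.$$
For even $k\ge2$, $0\le\eta\le\eta_0(k)$ and $m\ge C\log n$, Theorems 7 and 11 and Proposition 18 give
$$c\,(\log n)^{-3/2}\,\Omega\ \le\ R_{n,m}(\mathcal N_{k,\eta})\ \le\ C\,n^{2/k}(\log n)^{3/2}\,\Omega .\tag{1.2}$$
Moreover, $R_{n,m}(\mathcal N_{k,\eta})\asymp\sqrt n/m$ when $m\gtrsim\eta^{-1}\sqrt n\log^{3/2}n$. In the example, an uncertainty of order $n^{-1/4}\log^{3/2}n$ in the shape already makes the median optimal. For fixed $\eta$ and large $k$, the error hardly decreases as $m$ grows from $n^{1/4}$ to $n^{1/2}$.

The lower bound comes from an identity that converts a shift into a change of shape. Suppose $1/\sigma$ has a gamma law with a small parameter $a$. Replacing $\varphi(x)$ by $(1+t(x^3-2x))\varphi(x)$ leaves the median at zero. Yet to first order in $t$, it translates the law of $\sigma Z$ by $-t$, up to an error of order $at$.

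A known shape behaves differently. We construct a score that is unbiased at every scale without any symmetry. It gives the rate $G_{n,m}$, up to logarithms, for all regular log-concave shapes and for an open dense set of shapes.

Section 2 develops bounds for interval counts and defines the estimator. Section 3 treats uncertain shapes, and Section 4 treats known shapes. Throughout, $n\ge3$, $\delta\in(0,1)$ and $\ell=\log(en/\delta)$, and $\sigma_{(m)}$ is the $m$-th smallest scale. Constants, including those in $\lesssim$, may depend on the reference shape and on $k$. They do not depend on $n,m,\delta,\eta$ or the scales.

## 2. Interval counts for general continuous distributions

For finite measures on $\mathbb R$, define
$$\Delta(\Lambda,\tilde\Lambda)=\sup_I\Big|\sqrt{\Lambda(I)}-\sqrt{\tilde\Lambda(I)}\Big|,$$
where $I$ runs over all intervals. Compton and Valiant [4] used such square roots of interval counts to test for symmetry.

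**Lemma 1.** *Let $X_1,\dots,X_n$ be independent with continuous distributions. Put $\hat\Lambda=\sum_i\delta_{X_i}$ and $\Lambda=\mathbb E\hat\Lambda$. Then $\Delta(\hat\Lambda,\Lambda)\le3\sqrt\ell$ with probability at least $1-\delta$.*

*Proof.* Partition $\mathbb R$ into $n$ intervals of $\Lambda$-mass one, and let $J$ be a union of consecutive cells. Chernoff's bound and the inequality $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$ give
$$\mathbb P\big(|\hat\Lambda(J)^{1/2}-\Lambda(J)^{1/2}|>\sqrt{2\ell}\big)\le2e^{-2\ell}.$$
There are at most $n^2$ such $J$, and $2n^2e^{-2\ell}\le\delta$. Every interval lies between two such unions, the smaller possibly empty, whose $\Lambda$-masses differ by at most two. Hence $\Delta\le\sqrt{2\ell}+\sqrt2\le3\sqrt\ell$. ∎

Let $\mathcal D$ be a class of shapes with a common value of $p$. Assume that they are uniformly bounded above, and uniformly bounded below near the origin. For a location $t$, scales $\tau$ and a shape $\tilde d\in\mathcal D$, let $\tilde\Lambda$ be the sum of the laws of the $n$ observations in (1.1). Choose $(t,\tau,\tilde d)$ so that $\Delta(\hat\Lambda,\tilde\Lambda)$ is within one of its infimum, and set
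$$\hat\theta_{\mathcal D}=t.$$
A measurable choice exists in a countable family that is dense in total variation. The estimator uses neither $m$ nor $\delta$.

On the event of Lemma 1 we have
$$\Delta(\Lambda,\tilde\Lambda)\le7\sqrt\ell.\tag{2.1}$$
Our bounds for $\hat\theta_{\mathcal D}$ are deterministic consequences of (2.1). In their proofs we translate so that $\theta=0$, and assume $\rho=|t|>0$. Write
$$N(r)=\#\{i:\sigma_i\le r\},\qquad H_\sigma(r)=\sum_i\min\{1,r/\sigma_i\},\qquad \mathcal E(r)=\ell+\sqrt{\ell H_\sigma(r)}.$$
Note that $H_\sigma(rv)\le\max\{1,v\}H_\sigma(r)$.

**Lemma 2.** *Suppose (2.1) holds.*

*(a) $H_\sigma(\rho)+H_\tau(\rho)\lesssim\sqrt{n\ell}$.*

*(b) For an interval $I$ of length $r$, $|\Lambda(I)-\tilde\Lambda(I)|\lesssim\mathcal E(r)$. For a fixed Schwartz function $\chi$ and all $y\in\mathbb R$ and $r>0$,*
$$\Big|\int\chi\big((x-y)/r\big)\,d(\Lambda-\tilde\Lambda)(x)\Big|\lesssim\mathcal E(r).$$

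*(c) For $r\ge\rho$,*
$$\mathcal E(r)\lesssim\ell+\ell^{3/4}n^{1/4}(r/\rho)^{1/2}.\tag{2.2}$$
*Suppose also that, for a fixed $\gamma>1$, we have $N(r)\lesssim\mathcal E(r)+(r/\rho)^\gamma\sqrt{n\ell}$ whenever $r\le\rho/2$. Then (2.2) holds for all $r>0$.*

*Proof.* (a) We have $\Lambda((-\infty,0])=np=\tilde\Lambda((-\infty,t])$. By (2.1), the two measures differ by at most $14\sqrt{n\ell}$ on every half-line. So each gives mass at most $14\sqrt{n\ell}$ to the interval between $0$ and $t$. These masses are at least $cH_\sigma(\rho)$ and $cH_\tau(\rho)$, respectively.

(b) The first claim follows from (2.1) and $\Lambda(I)\lesssim H_\sigma(r)$. For the second, write
$$\chi(x)=\int_{-\infty}^0\chi'(v)\mathbf 1_{\{v<x\le0\}}\,dv-\int_0^\infty\chi'(v)\mathbf 1_{\{0<x\le v\}}\,dv,$$
and use $\int|\chi'(v)|\,\mathcal E(r|v|)\,dv\lesssim\mathcal E(r)$.

(c) The case $r\ge\rho$ follows from (a). For $r<\rho$,
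$$\frac{H_\sigma(r)}r=\frac{H_\sigma(\rho)}\rho+\int_r^\rho\frac{N(x)}{x^2}\,dx.$$
By (a), the assumed bound on $N$ extends to $[\rho/2,\rho]$. Insert it and use $H_\sigma(x)\le xH_\sigma(r)/r$. This gives
$$H_\sigma(r)\lesssim\ell+\sqrt{\ell H_\sigma(r)}+(r/\rho)\sqrt{n\ell}.$$
Hence $H_\sigma(r)\lesssim\ell+(r/\rho)\sqrt{n\ell}$, which implies (2.2). ∎

For lower bounds we use Le Cam's method with random scales.

**Lemma 3.** *Consider two instances of (1.1) with shapes in $\mathcal D$ and locations at distance $t$. In each, let the scales be random, independent of the noise, and admissible with probability at least $4/5$. If the two laws of the sample are within $1/10$ in total variation, then $R_{n,m}(\mathcal D)\ge t/2$.*

*Proof.* An estimator with guaranteed error $r<t/2$ succeeds with probability at least $3/5$ in each instance. The two success events are disjoint, so the total variation distance would be at least $1/5$. ∎

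By Chebyshev's inequality, i.i.d. scales with $n\,\mathbb P(\sigma_1\le1)\ge40m$ are admissible with probability at least $9/10$. We also use the standard bound
$$\mathrm{TV}(f^{\otimes n},g^{\otimes n})^2\le n\int(\sqrt f-\sqrt g)^2\le n\int\frac{(f-g)^2}g.\tag{2.3}$$

## 3. Bounds for scale families of uncertain shape

**Definition 4.** For a density $d_0$, an integer $k\ge0$ and $\eta\in[0,1/2]$, let $\mathcal N_{k,\eta}(d_0)$ be the set of densities $d=d_0(1+h)$ such that
$$h\in C_c^\infty(\mathbb R),\qquad\max_{0\le j\le k}\|h^{(j)}\|_\infty\le\eta,\qquad\int_{-\infty}^0d=\int_{-\infty}^0d_0=:p.$$
Thus $\mathcal N_{k,\eta}=\mathcal N_{k,\eta}(\varphi)$.

### 3.1 Optimality of the sample percentile

In this subsection, $d_0$ is any finite mixture of normal densities with a common variance.

Let $a\in(0,1]$, and let $W$ be a product of $K\ge1$ independent variables with density $y^{a-1}e^{-y}/\Gamma(a)$ on $(0,\infty)$. Define
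$$(\mathcal Mg)(x)=\mathbb E[Wg(Wx)].$$
If $Z$ has density $g$ and is independent of $W$, then $Z/W$ has density $\mathcal Mg$. The operator $\mathcal M$ is a contraction on $L^1$ and preserves the integrals over $(-\infty,0)$ and $(0,\infty)$. It also satisfies $\|\mathcal Mg\|_\infty\le a^K\|g\|_\infty$.

**Lemma 5.** *For every Schwartz function $g$,*
$$(\mathcal Mg)'=\mathcal M(Ag),\qquad\text{where }Ag=(x\partial_x+1+a)^Kg'.$$

*Proof.* Let $Y$ be one gamma factor and let $u$ be a Schwartz function. Integration by parts gives
$$\mathbb E[Y^2u(Yz)]=\frac1{\Gamma(a)}\int_0^\infty\partial_y\big(y^{a+1}u(yz)\big)e^{-y}dy=\mathbb E\big[Y\,\big((x\partial_x+1+a)u\big)(Yz)\big].$$
Apply this to each factor in $(\mathcal Mg)'(x)=\mathbb E[W^2g'(Wx)]$. ∎

For $K=1$, the operator $A$ is a multiple of a squared Bessel generator. Intertwining relations through gamma variables are classical; see [1]. The identity suggests replacing $d_0$ by $e^{tA}d_0$. This flow is a backward diffusion on one half-line, so we truncate it.

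**Lemma 6.** *There is $C_1=C_1(d_0,k)$ with the following property. If $t>0$ and*
$$\varepsilon:=t\,(C_1K\log n)^{K+1/2}\le1,$$
*then some $h\in C_c^\infty(\mathbb R)$ satisfies*
$$\max_{j\le k}\|h^{(j)}\|_\infty\le C_1\varepsilon,\qquad\big\|\mathcal M\big(d_0(1+h)\big)-(\mathcal Md_0)(\cdot+t)\big\|_1\le C_1n^{-2}.$$

*Proof.* First let $d_0$ be normal with mean $b$ and variance $v$. Put $J=\lceil\log n\rceil$ and $L^2=C_2K\log n$, where $C_2=\max\{6,128v\}$. For a polynomial $P=\sum_jp_jx^j$, define $\|P\|_L=\sum_j|p_j|L^j$.

If $\deg P\le L^2$, then $\|P'\|_L\le L\|P\|_L$ and $\|xP\|_L=L\|P\|_L$. Also
$$(Pd_0)'=\big(P'-(x-b)P/v\big)d_0.$$
By induction, $A^jd_0=P_jd_0$ for $j\le J$, where
$$\deg P_j\le(2K+1)j\le6K\log n,\qquad\|P_j\|_L\le(CL)^{(2K+1)j}.$$
If $C_1$ is large enough, then $t^j\|P_j\|_L\le\varepsilon^j$. Hence the polynomial $Q=\sum_{j=1}^{J-1}t^jP_j/j!$ satisfies $\|Q\|_L\le2\varepsilon$.

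For any $P$ of degree at most $6K\log n=6L^2/C_2$,
$$|P(x)|\le\|P\|_L\max\{1,|x|/L\}^{6L^2/C_2}\le\|P\|_L\,e^{6x^2/C_2}.$$
It follows that
$$|P(x)|\,d_0(x)\lesssim\|P\|_L\,e^{-x^2/(4v)}.\tag{3.1}$$
Taylor's formula in $L^1$, Lemma 5 and (3.1) now give
$$\big\|(\mathcal Md_0)(\cdot+t)-\mathcal M\big(d_0(1+Q)\big)\big\|_1\le\frac{t^J}{J!}\|P_Jd_0\|_1\lesssim\frac1{J!}\lesssim n^{-2}.$$

Fix a smooth cutoff $0\le\omega\le1$ that equals one on $[-1/4,1/4]$ and is supported in $[-1/2,1/2]$. Set $h(x)=Q(x)\omega(x/L)$. By (3.1),
$$\|(Q-h)d_0\|_1\lesssim e^{-L^2/(64v)}\le n^{-2}.$$
We have $|Q|\le2\varepsilon$ on the complex disc of radius $L\ge1$, so Cauchy's estimates give the derivative bounds on $h$.

For a mixture $d_0=\sum_lc_lg_l$, construct $h_l$ for each component and put $h=\sum_l(c_lg_l/d_0)h_l$. Because the variances are equal, each weight $c_lg_l/d_0$ has the form $e^{\alpha_l(x)}/\sum_je^{\alpha_j(x)}$ with affine $\alpha_j$. Such weights have bounded derivatives of every order, and the claim follows. ∎

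**Theorem 7.** *There is $c=c(d_0,k)>0$ such that, for all $1\le m\le n$ and $0\le\eta\le1/2$,*
$$R_{n,m}\big(\mathcal N_{k,\eta}(d_0)\big)\ge c\min\Big\{\frac{\sqrt n}m,\ \frac\eta{(\log n)^{3/2}}\Big\}.$$
*Moreover, fix $\eta>0$ and $\beta\in(0,1/2)$, and require admissible scales also to satisfy $\max_i|\log\sigma_i|\le(\log n)^{4/\beta}$. Then the minimax error is still at least $n^{-o(1)}\sqrt n/m$, uniformly in $m\ge n^{1/2+\beta}$.*

*Proof.* Let $c'>0$ be a small constant. For the first claim, take
$$K=1,\qquad t=\frac{c'}5\min\Big\{\frac{\sqrt n}m,\frac\eta{(\log n)^{3/2}}\Big\}.$$
For the second, take
$$K=\Big\lfloor\frac{\beta\log n}{4\log\log n}\Big\rfloor,\qquad t=c'\,5^{-K}\frac{\sqrt n}m.$$
In both cases it suffices to prove a lower bound of order $t$.

The shape $d_0$ has finite Fisher information, so the scales $\sigma_i\equiv1$ already give a lower bound of order $n^{-1/2}$. We may therefore assume that $n$ is large, $\eta\ge n^{-1/2}$ and $m\le n/(40\cdot5^K)$.

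*The scales.* Put $a=5(40m/n)^{1/K}\le1$, and let the $\sigma_i$ be independent copies of $1/W$. One gamma factor $Y$ satisfies
$$\mathbb P(Y\ge1)\ge a\int_1^\infty y^{-1}e^{-y}dy\ge a/5.$$
Thus $n\,\mathbb P(\sigma_1\le1)\ge40m$.

For the second claim, note that $\mathbb P(Y<y)\le2y^a$ and $\mathbb P(Y>y)\le e^{-y}$. With probability $1-o(1)$, all $nK$ factors lie in $[n^{-2/a},2\log n]$. Since $1/a\le n^{1/(2K)}\le(\log n)^{3/\beta}$, this implies
$$\max_i|\log\sigma_i|\le2Ka^{-1}\log n\le(\log n)^{4/\beta}.$$
In both cases the scales are admissible with probability at least $4/5$.

*The second shape.* The number $\varepsilon$ of Lemma 6 is $O(c'\eta)$ in the first case. In the second,
$$\varepsilon\le n^{-\beta}(\log n)^{2K+1}\le n^{-\beta/2}\log n.$$
So the lemma provides $g=d_0(1+h)$ with $\max_{j\le k}\|h^{(j)}\|_\infty\le\eta/2$.

Put $f=\mathcal Md_0$ and $\kappa=ta^K+n^{-2}$. Then $\sqrt n\,\kappa\le40c'+n^{-3/2}$. Since $\|f\|_\infty\lesssim a^K$,
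$$\int_{-\infty}^0g=\int_{-\infty}^0\mathcal Mg=\int_{-\infty}^tf+O(n^{-2})=p+O(\kappa),\qquad\int g=1+O(n^{-2}).$$
Fix smooth probability densities $\omega_\pm$ supported in $\pm[1,2]$. There are $c_\pm=O(\kappa)$ such that
$$d_1=g-c_-\omega_--c_+\omega_+$$
has mass $p$ on the negative half-line and $1-p$ on the positive one. As $\kappa/\eta\le\sqrt n\,\kappa$ is small, $d_1\in\mathcal N_{k,\eta}(d_0)$.

*Comparison.* With location $-t$ and shape $d_0$, the observations are i.i.d. with density $f(\cdot+t)$. With location $0$ and shape $d_1$, their density is $\mathcal Md_1$. The density $\bar g=g/\int g$ satisfies
$$\int\frac{(d_1-\bar g)^2}{\bar g}\lesssim\kappa^2,\qquad\|\mathcal M\bar g-f(\cdot+t)\|_1\lesssim n^{-2}.$$
Dividing by independent copies of $W$ cannot increase total variation. By (2.3), the two laws of the sample are within $C(\sqrt n\,\kappa+n^{-1})\le1/10$. Lemma 3 completes the proof. ∎

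**Corollary 8.** *If $\eta>0$ and $m\ge C\eta^{-1}\sqrt n(\log n)^{3/2}$, then*
$$R_{n,m}\big(\mathcal N_{k,\eta}(d_0)\big)\asymp\sqrt n/m.$$
*The $\lceil pn\rceil$-th smallest observation attains this rate.*

*Proof.* The lower bound is Theorem 7. The upper bound is the counting argument of [12]. For $0<x\le1$, the expected number of observations below $\theta+x$ is at least $pn+cmx$. The expected number below $\theta-x$ is at most $pn-cmx$. By Hoeffding's inequality, the error exceeds $x$ with probability at most $2\exp(-2c^2m^2x^2/n)$. Take $x$ to be a large multiple of $\sqrt n/m$. ∎

**Remark 9.** If $k\ge2$, every member of $\mathcal N_{k,\eta}$ is log-concave. By Corollary 16, each one allows the rate $G_{n,m}$, up to logarithms, when it is known. The lower bound arises from having to decide between just two of them. By contrast, for i.i.d. data and an unknown *symmetric* log-concave shape, adaptation costs only constants [10].

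**Remark 10.** The lower bound in [8] concerns the error of the median, while Theorem 7 applies to every estimator. Its second claim covers a polylogarithmic bound on $\log(\sigma_{\max}/\sigma_{\min})$, which is the setting in which [6] attains $G_{n,m}$ for normal noise.

### 3.2 Nearly normal random variables

We now prove the upper bound in (1.2).

**Theorem 11.** *Let $k\ge2$ be even. There are $\eta_0,C>0$, depending only on $k$, such that the following holds for $\mathcal D=\mathcal N_{k,\eta}$ with $0\le\eta\le\eta_0$. For every $d\in\mathcal D$ and all scales, with probability at least $1-\delta$,*
$$|\hat\theta_{\mathcal D}-\theta|\le C\,n^{2/k}\ell^{3/2}\,\sigma_{(m)}\max\big\{G_{n,m},\ \min\{\eta,\sqrt n/m\}\big\}$$
*simultaneously for $C\ell\le m\le n$.*

*Proof.* Assume (2.1), and note that $\ell\le n$. Let $\xi=(-1)^{k/2}\varphi^{(k-1)}$ and $\chi=\xi'$. Then $\xi$ is odd and $\chi(0)>0$. Choose $c_1\in(0,1]$ such that $\xi(y)\ge\chi(0)y/2$ on $[0,c_1]$.

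If $Z$ has density $\varphi(1+h)\in\mathcal D$ and $v=\sqrt{1+\sigma^2}$, then
$$\mathbb E\xi(y+\sigma Z)=v^{-k}\big(\xi(y/v)+O(\eta)\big),\qquad\mathbb E\chi(\sigma Z)=v^{-k-1}\big(\chi(0)+O(\eta)\big).\tag{3.2}$$
The main terms come from convolution of normal densities. For the error terms, integration by parts shows that, for $j\le k$,
$$\Big|\int\varphi^{(j)}(y+\sigma u)(\varphi h)(u)\,du\Big|\lesssim\min\big\{\|\varphi h\|_1,\ \sigma^{-j-1}\|(\varphi h)^{(j)}\|_\infty\big\}.$$

We also need the bound
$$|\mathbb E\chi(y+\sigma Z)|\lesssim(1+|y|+\sigma)^{-k-1}.\tag{3.3}$$
For $\sigma\le1$ it follows from $|\chi(y+\sigma Z)|\lesssim(1+|y|)^{-k-1}(1+|Z|)^{k+1}$. For $\sigma\ge1$, integrating by parts $k$ times bounds the left side by
$$C\sigma^{-k-1}\int\varphi(x)\big(1+|x-y|/\sigma\big)^{-k-1}dx\lesssim(\sigma+|y|)^{-k-1}.$$

Put $r=\sigma_{(m)}$ and $s=\max\{r,\rho/c_1\}$.

*Step 1: a test at scale $s$.* Apply Lemma 2(b) to $\xi((x-t/2)/s)$. By (3.2), the main terms under $\Lambda$ and $\tilde\Lambda$ have opposite signs. Therefore
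$$\sum_v\Big(c\,\frac\rho s\,v^{-k-1}-C\eta v^{-k}\Big)\lesssim\mathcal E(s),$$
where $v$ runs over the $2n$ numbers $(1+\sigma_i^2/s^2)^{1/2}$ and $(1+\tau_i^2/s^2)^{1/2}$.

Suppose $\rho/s\ge(4C/c)\,\eta n^{1/k}$. Each term with $v\le2n^{1/k}$ is then at least $(c/2)(\rho/s)v^{-k-1}$, and every other term is at least $-C\eta/n$. At least $m$ terms have $v\le\sqrt2$. By (2.2),
$$m\rho/s\lesssim\mathcal E(s)\lesssim\ell^{3/4}n^{1/4}(s/\rho)^{1/2}.$$
Thus in all cases
$$\rho/s\lesssim\max\big\{\eta n^{1/k},\ \ell^{1/2}(n/m^4)^{1/6}\big\}.$$
Lemma 2(a) also gives $m\rho/s\le H_\sigma(\rho)\lesssim\sqrt{n\ell}$. Combining the two bounds,
$$\rho/s\lesssim\ell^{1/2}n^{1/k}\,\Omega.\tag{3.4}$$
If $\rho<2r$, then $s\lesssim r$ and the proof is finished.

*Step 2: tests below scale $\rho$.* Let $\rho\ge2r$. Then $\rho/s=c_1$, and (3.4) gives $1\lesssim\ell^{1/2}n^{1/k}\Omega$. It suffices to show that
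$$\rho/r\lesssim\max\big\{\ell^{3/2}\sqrt n/m^2,\ n^{1/k}\big\}.\tag{3.5}$$
Choose $\eta_0$ so small that the second expression in (3.2) is at least $\chi(0)v^{-k-1}/2$. For $u\le\rho/2$, Lemma 2(b) and (3.3) give
$$N(u)\lesssim\int\chi(x/u)\,d\Lambda\lesssim\mathcal E(u)+\sum_i\Big(\frac u{\max\{\rho,\tau_i\}}\Big)^{k+1}\le\mathcal E(u)+(u/\rho)^{k+1}H_\tau(\rho).$$
By Lemma 2(a) and (c),
$$m\lesssim\ell+\ell^{3/4}n^{1/4}(r/\rho)^{1/2}+n(r/\rho)^{k+1}.$$
The first term is absorbed because $m\ge C\ell$. This proves (3.5). ∎

## 4. Bounds for scale families of known shape

**Definition 12.** A density $d$ is *regular* if it is absolutely continuous, $d(0)>0$, and
$$\|d\|:=\int|d|+\operatorname*{ess\,sup}_u\,(1+u^2)|d'(u)|<\infty.$$

For symmetric noise, every bounded odd function has mean zero at every scale. We need a substitute for skewed noise. Let $Z,Z'$ have the regular density $d$, and let $V>0$ have tail
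$$q(v)=\mathbb P(V>v)=\min\{1,v^{-1/2}\}.$$
Take the three variables independent, and put $U=V/Z'$. Define
$$\psi(x)=\mathbf 1_{\{x>0\}}-\mathbb P(x+U>0),\qquad\Psi(\sigma,x)=\mathbb E\psi(x+\sigma Z).\tag{4.1}$$
For $x\ne0$ we have $\psi(x)=\operatorname{sign}(x)\,\mathbb E[q(|xZ'|)\mathbf 1_{\{xZ'<0\}}]$. Since $\mathbb E|Z'|^{-1/2}<\infty$,
$$|\psi(x)|\lesssim\min\{1,|x|^{-1/2}\},\qquad|\psi'(x)|\lesssim|x|^{-3/2},\qquad\mathbb P(|U|>v)\lesssim v^{-1/2}.$$
The same formula gives
$$\Psi(\sigma,\sigma z)=\iint_{x<0<y}\big[d(x)d(y-z)-d(x-z)d(y)\big]\,q(\sigma|xy|)\,dx\,dy.\tag{4.2}$$
In particular, $\Psi(\sigma,0)=0$ for every $\sigma>0$. Set
$$w(\sigma)=\min\{1,\sigma^{-3/2}\},\qquad\zeta=\iint_{x<0<y}\frac{d'(x)d(y)-d(x)d'(y)}{|xy|^{1/2}}\,dx\,dy.$$

**Lemma 13.** *Let $d$ be regular.*

*(a) $|\partial_x\Psi(\sigma,x)|\lesssim\max\{\sigma,|x|\}^{-3/2}$.*

*(b) For $b=\pm1$, the ratio $\Psi(\sigma,b)/w(\sigma)$ is bounded and tends to $b\zeta$ as $\sigma\to\infty$.*

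*(c) If $\chi$ is bounded, is supported in $[-B,B]$, and has integral zero, then*
$$|\mathbb E\chi(x+\sigma Z)|\le C_B\|\chi\|_\infty\|d\|\,(1+|x|+\sigma)^{-2}.$$
*The same bound holds for integration against a difference of regular densities.*

*Proof.* The density $d_\sigma$ of $\sigma Z$ satisfies $|d_\sigma'(y)|\le\|d\|/(\sigma^2+y^2)$.

(a) We have $\partial_x\Psi(\sigma,x)=-\int\psi(y)d_\sigma'(y-x)\,dy$, which is $O(\sigma^{-3/2})$. For the other bound, use a smooth cutoff to split $\psi$ into a part supported in $|y|\le|x|/2$ and a part vanishing on $|y|\le|x|/4$. The first has $L^1$ norm $O(|x|^{1/2})$, and $|d_\sigma'(y-x)|\lesssim x^{-2}$ on its support. The second has Lipschitz constant $O(|x|^{-3/2})$. Each contributes $O(|x|^{-3/2})$.

(b) Boundedness follows from (a), $|\psi|\le1$ and $\Psi(\sigma,0)=0$. By (4.2),
$$\sigma^{1/2}\,\partial_z\big[\Psi(\sigma,\sigma z)\big]=\iint_{x<0<y}\big[d'(x-z)d(y)-d(x)d'(y-z)\big]\min\{\sigma^{1/2},|xy|^{-1/2}\}\,dx\,dy.\tag{4.3}$$
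Since $d'$ is bounded and integrable, $d'(\cdot-z)\to d'$ in $L^1(|u|^{-1/2}du)$ as $z\to0$. So (4.3) tends to $\zeta$ as $\sigma\to\infty$, uniformly in $|z|\le1/\sigma$. Integrate from $0$ to $b/\sigma$.

(c) For bounded $|x|+\sigma$, use $\|\chi\|_\infty\int|d|$. Otherwise write the expectation as $\int\chi(y)[d_\sigma(y-x)-d_\sigma(-x)]\,dy$ and use the bound on $d'_\sigma$. ∎

The following condition says that scale mixtures with different centres are separated by $\psi$ and finitely many other functions. We verify it in Sections 4.1 and 4.2.

**Definition 14.** A regular density is *coercive* if there are a constant $C$ and finitely many $\chi_j\in C_c^\infty(\mathbb R)$ of integral zero such that
$$\begin{aligned}\frac1C\int w\,d(\mu+\nu)\le{}&\Big|\int\Psi(\sigma,-b)\,\mu(d\sigma)\Big|+\Big|\int\Psi(\sigma,b)\,\nu(d\sigma)\Big|\\&+\sum_j\Big|\int\mathbb E\chi_j(\sigma Z)\,\mu(d\sigma)-\int\mathbb E\chi_j(b+\sigma Z)\,\nu(d\sigma)\Big|\end{aligned}\tag{4.4}$$
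for $b=\pm1$ and all finite nonnegative measures $\mu,\nu$ on $(0,\infty)$.

**Theorem 15.** *Let $d$ be coercive. There is $C=C(d)$ such that, for all scales, with probability at least $1-\delta$,*
$$|\hat\theta_{\{d\}}-\theta|\le C\ell^{3/2}\,\sigma_{(m)}\,G_{n,m}$$
*simultaneously for $C\ell\le m\le n$.*

*Proof.* Assume (2.1). Put $S_\sigma(r)=\sum_iw(\sigma_i/r)$, so that $N\le S_\sigma\le H_\sigma$.

*The scale $\rho$.* Apply (4.4) with $\mu=\sum_i\delta_{\sigma_i/\rho}$, $\nu=\sum_i\delta_{\tau_i/\rho}$ and $b=t/\rho$. Because $\Psi(\cdot,0)=0$, the first two terms on its right side are
$$\Big|\int\psi\big((x-y)/\rho\big)\,d(\Lambda-\tilde\Lambda)(x)\Big|\qquad\text{with }y=t\text{ and }y=0.$$
By (4.1), $\psi$ is an average of signed indicators of intervals of length $|U|$. So Lemma 2(b) bounds these terms by $C\,\mathbb E\,\mathcal E(\rho|U|)$. Lemma 2(a) and $H_\sigma\le n$ give
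$$H_\sigma(\rho v)\lesssim\sqrt{n\ell}\,\min\{1+v,\sqrt n\}.$$
The tail bound for $U$ gives $\mathbb E\min\{1+|U|,\sqrt n\}^{1/2}\lesssim\log n$. The terms containing $\chi_j$ are $O(\mathcal E(\rho))$. Therefore
$$S_\sigma(\rho)+S_\tau(\rho)\lesssim\ell^2n^{1/4}.\tag{4.5}$$

*Scales $r\le\rho/2$.* Apply (4.4) with $\mu=\sum_i\delta_{\sigma_i/r}$, $\nu=0$ and $b=-1$. Its right side is the sum of the absolute values of the $\Lambda$-integrals of the functions $\chi_j(x/r)$ and
$$\psi(x/r+1)-\psi(x/r)=\mathbf 1_{\{-r<x\le0\}}-\mathbb P(-r<x+rU\le0).$$
The last function involves only intervals of length $r$. By Lemma 2(b), replacing $\Lambda$ by $\tilde\Lambda$ changes each integral by $O(\mathcal E(r))$. By Lemma 13(a) and (c), each $\tilde\Lambda$-integral is at most $C\sum_i(r/\max\{\rho,\tau_i\})^{3/2}$ in absolute value. Hence
$$N(r)\le S_\sigma(r)\lesssim\mathcal E(r)+(r/\rho)^{3/2}S_\tau(\rho).$$
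Since $S_\tau(\rho)\le H_\tau(\rho)\lesssim\sqrt{n\ell}$, Lemma 2(c) applies. Together with (4.5), it gives
$$N(r)\lesssim\ell+\ell^{3/4}n^{1/4}(r/\rho)^{1/2}+\ell^2n^{1/4}(r/\rho)^{3/2}.$$
This also holds for $r>\rho/2$, where $S_\sigma(r)\lesssim(r/\rho)^{3/2}S_\sigma(\rho)$.

Take $r=\sigma_{(m)}$ and absorb the first term. We obtain
$$\rho/r\lesssim\max\big\{\ell^{3/2}(n/m^4)^{1/2},\ \ell^{4/3}(n/m^4)^{1/6}\big\}.\qquad∎$$

### 4.1 Log-concave shapes

**Corollary 16.** *Every regular log-concave density is coercive, so Theorem 15 applies to it.*

*Proof.* By log-concavity, the bracket in (4.2) is nonnegative for $z>0$ and nonpositive for $z<0$. Without the weight $q$, it integrates to $p-\mathbb P(Z\le-z)$, which is nonzero for $z\neq0$. Hence $b\Psi(\sigma,b)>0$ for $b=\pm1$ and all $\sigma>0$. This function is continuous in $\sigma$ and tends to $|\psi(b)|>0$ as $\sigma\to0$.

The numerator in the definition of $\zeta$ is also nonnegative almost everywhere, and it integrates to $d(0)$. Thus $\zeta>0$. By Lemma 13(b), $b\Psi(\sigma,b)\gtrsim w(\sigma)$ for all $\sigma$. This is (4.4) with no $\chi_j$. ∎

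Examples include the Gumbel, skew-normal and asymmetric Laplace laws, centred at any percentile.

### 4.2 Generic shapes

Let $\mathcal S$ be the space of continuously differentiable regular densities with $u^2d'(u)\to0$ as $|u|\to\infty$, with the distance $\|d-\tilde d\|$. Its members may be skewed, multimodal or heavy-tailed.

**Theorem 17.** *The coercive densities in $\mathcal S$ form an open dense subset of $\mathcal S$.*

*Proof. Step 1: openness.* Replace a coercive $d$ by a nearby $\tilde d$, keeping the same $\chi_j$. We claim that every integrand on the right side of (4.4) changes by at most $C\|d-\tilde d\|\,w(\sigma)$. For the $\chi_j$ this is Lemma 13(c). For $\Psi$, use (4.2) when $\sigma\le1$ and integrate (4.3) when $\sigma\ge1$. Both expressions are bilinear in $d$, and for $g\in\{d,\tilde d,d-\tilde d\}$,
$$\int|g(u)|\,|u|^{-1/2}du+\sup_z\int|g'(u-z)|\,|u|^{-1/2}du\lesssim\|g\|.$$
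This proves the claim. For small $\|d-\tilde d\|$, the change is absorbed by the left side of (4.4).

*Step 2: a dense family.* Consider the densities $d\in\mathcal S$ with the following properties.

1. The support is compact, and $d$ is smooth away from zero. Near zero, $d(u)=\beta_0+\beta_1u+\beta_2u_+^2$ with $\beta_0\beta_1\beta_2\ne0$.
2. The entire functions $M_\pm(\lambda)=\int_0^\infty u^{3-\lambda}d'''(\pm u)\,du$ have no common zero in $[0,3]$, and $\zeta\ne0$.

Here $d'''$ is the classical derivative away from zero. We show that these densities are dense. Both properties are unaffected by normalization, so we ignore total mass.

Any $d\in\mathcal S$ satisfies $ud(u)\to0$ as $|u|\to\infty$. Cutting off and mollifying therefore approximates it by a smooth compactly supported function. Near zero, blend this function with its tangent line, and then add a small localized multiple of $u+u_+^2$. These changes can be made arbitrarily small in $\|\cdot\|$, and they give property 1.

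Now $M_+(1)=-2\beta_0$, $M_+(2)=\beta_1$ and $M_+(3)=-2\beta_2$. So $M_+$ has finitely many zeros in $[0,3]$, none of them in $\{1,2,3\}$. Add $\varepsilon\omega$ to $d$, where $\omega\ge0$ is a nonzero smooth bump with compact support in $(-\infty,0)$. This leaves $M_+$ unchanged and changes $M_-(\lambda)$ by
$$\varepsilon(3-\lambda)(2-\lambda)(1-\lambda)\int|x|^{-\lambda}\omega(x)\,dx.$$
It changes $\zeta$ by
$$-\varepsilon\Big[\frac12\int\frac{\omega(x)}{|x|^{3/2}}dx\int_0^\infty\frac{d(y)}{y^{1/2}}dy+\int\frac{\omega(x)}{|x|^{1/2}}dx\int_0^\infty\frac{d'(y)}{y^{1/2}}dy\Big].$$
The bracket is positive if $\omega$ is supported close enough to zero. Hence property 2 holds for all but finitely many $\varepsilon>0$.

It remains to prove that every $d$ with properties 1 and 2 is coercive.

*Step 3: uniqueness.* Let $b=\pm1$, and let $\mu,\nu$ be nonnegative measures on $[0,\infty)$ with $\int w\,d(\mu+\nu)<\infty$. Suppose that
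$$\int\mathbb E\chi(\sigma Z)\,\mu(d\sigma)=\int\mathbb E\chi(b+\sigma Z)\,\nu(d\sigma)\tag{4.6}$$
for every $\chi\in C_c^\infty(\mathbb R)$ of integral zero. We claim that $\mu=\nu=0$. The reason is that a positive mixture cannot remove the jump of $d''$ at its own centre.

Define
$$F_\mu(x)=\int_{(0,\infty)}\sigma^{-2}d'(x/\sigma)\,\mu(d\sigma),\qquad x\neq0.$$
Only $\sigma\gtrsim|x|$ contributes, so $F_\mu$ is smooth away from zero. Take $\chi=\xi'$ in (4.6), with $\xi$ compactly supported in $(-1,1)\setminus\{0\}$. This shows that $F_\mu(x)=F_\nu(x-b)$ for $0<|x|<1$. Hence $F_\mu$ extends smoothly across zero.

The contribution of $\sigma>1$ to $F_\mu''$ is bounded. It follows that
$$T(x)=\int_{(0,1]}\sigma^{-4}d'''(x/\sigma)\,\mu(d\sigma)$$
is bounded, and it has bounded support. Let $\lambda_0\ge0$ be the abscissa of convergence of $\int_{(0,1]}\sigma^{-\lambda}\mu(d\sigma)$. For $\operatorname{Re}\lambda<\lambda_0$, Fubini's theorem gives
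$$\int_0^\infty x^{3-\lambda}T(\pm x)\,dx=M_\pm(\lambda)\int_{(0,1]}\sigma^{-\lambda}\mu(d\sigma).$$
The left side is analytic for $\operatorname{Re}\lambda<4$.

Landau's theorem states that the Laplace transform of a nonnegative measure on a half-line cannot be continued analytically through its real abscissa of convergence [11, Ch. II, Theorem 5b]. If $\lambda_0\le3$, property 2 would give such a continuation, in the variable $\log(1/\sigma)$. Hence $\lambda_0>3$, and $\int_{(0,\infty)}\sigma^{-3}d\mu<\infty$. By dominated convergence,
$$0=F_\mu'(0+)-F_\mu'(0-)=2\beta_2\int_{(0,\infty)}\sigma^{-3}\,\mu(d\sigma).$$
So $\mu$ is concentrated at zero, and $F_\nu(x-b)=0$ on $(-1,1)$. Now (4.6) gives $\mu(\{0\})\xi'(0)=0$ for every $\xi\in C_c^\infty(-1,1)$. Thus $\mu=0$. Exchanging the two centres gives $\nu=0$.

*Step 4: compactness.* Choose a sequence $\chi_1,\chi_2,\dots$ in $C_c^\infty$ of integral zero, such that every function of this kind is a uniform limit of members with uniformly bounded supports.

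Suppose $d$ is not coercive. Then for one value of $b$ there are $\mu_l,\nu_l$ with $\int w\,d(\mu_l+\nu_l)=1$ for which the right side of (4.4), formed with $\chi_1,\dots,\chi_l$, tends to zero. Along a subsequence, $w\mu_l$ and $w\nu_l$ converge weakly on $[0,\infty]$.

By Lemma 13(c), the functions $\mathbb E\chi_j(x+\sigma Z)/w(\sigma)$ are continuous in $\sigma\in[0,\infty]$ and vanish at infinity. Restrict the two limits to $[0,\infty)$ and divide them by $w$. The resulting measures satisfy (4.6) for every $\chi_j$. By Lemma 13(c) again, they satisfy it for every $\chi\in C_c^\infty$ of integral zero. Step 3 shows that they vanish.

All the mass has therefore escaped to infinity. By Lemma 13(b), the sum of the first two terms on the right side of (4.4) tends to $|\zeta|>0$. This is a contradiction. ∎

### 4.3 A lower bound for every regular shape

Theorem 15 is sharp up to its logarithmic factor. The proof below adapts the two-scale construction of [7] for normal noise.

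**Proposition 18.** *For every regular $d$ and all $1\le m\le n$, we have $R_{n,m}(\{d\})\gtrsim G_{n,m}$.*

*Proof.* Let $\pi(\sigma)=30\sigma^2(1-\sigma)^2$ on $(0,1)$, and put
$$f(x)=\int_0^1\sigma^{-1}d(x/\sigma)\pi(\sigma)\,d\sigma.$$
Then $f$ is bounded and Lipschitz, and $f\ge f(0)/2>0$ on some interval $[-c_0,c_0]$. Integration by parts gives $xf'(x)=\int_0^1d(x/\sigma)\pi'(\sigma)\,d\sigma$. By the Cauchy–Schwarz inequality,
$$\int\frac{x^2f'(x)^2}{f(x)}\,dx\le\int_0^1\frac{\sigma^2\pi'(\sigma)^2}{\pi(\sigma)}\,d\sigma<\infty.\tag{4.7}$$
In particular, $f'\in L^2$.

For $L>0$ and $0\le\alpha\le1/2$, let $g(x)=\alpha f(x)+(1-\alpha)f(x/L)/L$. This is a scale mixture of $d$ with $\mathbb P(\sigma\le1)\ge\alpha$. We claim that, for $0<t\le c_0L/4$,
$$\int\Big(\sqrt{g(x+t)}-\sqrt{g(x)}\Big)^2dx\lesssim\frac{t^2}{L^2}+\alpha^2L\min\{1,t^2\}.\tag{4.8}$$
On $|x|\le c_0L/2$, both densities are at least $c/L$. This part is at most $CL\|g(\cdot+t)-g\|_2^2$, which has the required bound because $f,f'\in L^2$. The remaining part is at most
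$$\frac{t^2}4\int_{|x|>c_0L/4}\frac{g'^2}g\lesssim\frac{t^2}{L^2}.$$
Here we used that the left side of (4.7) is convex in $f$ and invariant under dilation. This proves (4.8).

Take $t=cL/\sqrt n$ with a small constant $c$. If $m\le n/80$, take $\alpha=40m/n$, and either $L=\alpha^{-2/3}$ or $L=c/(n\alpha^2)$. In both cases the integral in (4.8) is at most $1/(100n)$. By (2.3) and Lemma 3, these choices give the two terms of $G_{n,m}$.

If $m>n/80$, take $\alpha=0$ and $L=1$. All scales are then at most one, and the resulting bound $cn^{-1/2}$ is of the order of $G_{n,m}$. ∎

## 5. Discussion

The rate that the harmonic mean bound of [12] gives for $m$ precise observations is a limit on all estimators once the shape is slightly uncertain and $m$ exceeds $\sqrt n$ by a logarithmic factor. Near the normal law, (1.2) describes the passage from this limit to the faster normal rate. For $m\ge n^{1/4}$, keeping the normal rate requires knowing the shape to a relative accuracy of about $(n/m^4)^{1/6}$. A known shape gives that rate without symmetry if it is regular and log-concave, or generic.

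Several points are not settled here. Outside the range of Corollary 8, the bounds in (1.2) differ by $n^{2/k}$ and logarithms, so the exact exponent for a fixed smoothness $k$ remains to be found. Theorem 7 uses scales of at least quasi-polynomial range, and it does not cover scales confined to a polynomial range. Theorem 15 makes no claim about shapes that are not coercive. Finally, we have not studied the computational cost of $\hat\theta_{\mathcal D}$.
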